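\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center} \Large\bf
A short proof of the Christoffel-Darboux formula for multiple
orthogonal polynomials of mixed type
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Daems and Kuijlaars expressed the kernel $K$ of multiple orthogonal
polynomials of mixed type through the solution $Y$ of a Riemann-Hilbert
problem. We give a short proof in their setting: the multi-indices are
positive, the moments that define $Y$ converge, and the two spaces of
linear forms are in non-degenerate pairing. For fixed $y$, the function
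$(x-y)K(x,y)$ generates a linear combination of the rows of $Y$, and
evaluation at $y$ gives the coefficients. Evaluation at infinity gives the
Christoffel-Darboux formula. No Riemann-Hilbert problem for the inverse,
contour integration or recurrence relation is needed.
\end{abstract}

\section{Introduction}

The description of orthogonal polynomials by a $2\times 2$ Riemann-Hilbert
problem goes back to Fokas, Its and Kitaev \cite{FIK}. Van Assche, Geronimo
and Kuijlaars \cite{VAGK} carried it over to multiple orthogonal
polynomials. Daems and Kuijlaars \cite{DK} then treated polynomials of
mixed type, which involve two row vectors of weights $\vec w_1$ and
$\vec w_2$, of lengths $p$ and $q$. Their main result
\cite[Theorem 4.3]{DK} is the formula
\begin{align}\label{main}
K(x,y)=\frac{1}{2\pi i(x-y)}
\begin{bmatrix}\vec 0&\vec w_2(y)\end{bmatrix}
Y_+^{-1}(y)\,Y_+(x)
\begin{bmatrix}\vec w_1(x)&\vec 0\end{bmatrix}^t,
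\end{align}
valid under the non-degeneracy and integrability assumptions recalled in
section 2. Here $K$ is a projection kernel and $Y$ solves a Riemann-Hilbert
problem of size $p+q$. For Gaussian weights, $K$ is the correlation kernel
of non-intersecting Brownian motions with $p$ starting points and $q$
endpoints. Formula (\ref{main}) leads to a Christoffel-Darboux formula with
$p+q$ terms, which extends those of \cite{BK,DK0}.

The proof in \cite{DK} starts from the right-hand side of (\ref{main}). A
second Riemann-Hilbert problem is solved to describe $Y^{-1}$. The
right-hand side is then shown to annihilate one space and to reproduce
another, by splitting the integrals and computing residues. The shortest
earlier proof that we know, and the closest to ours, is that of Delvaux
\cite[section 2.5]{Del} for general matrix weights; see also
\cite[section 4.6]{DuK}. It too is a verification. One shows that the
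expression built from $Y^{-1}(y)Y(x)/(x-y)$ is a polynomial of the correct
degrees in both variables, that it has the reproducing property, and that
these two facts determine it.

There are also algebraic proofs of the Christoffel-Darboux formula. They
use a commutator in the classical case \cite{Sim}, nearest neighbor
recurrences in the non-mixed case \cite{VA}, and a Gauss-Borel
factorization for perfect systems of mixed type \cite{AFM}. To pass from
that formula to (\ref{main}) one must still identify entries of $Y^{-1}$.

In this paper we start from the left-hand side. For fixed $y$, the function
$2\pi i(x-y)K(x,y)$ satisfies the degree and orthogonality conditions that
are common to all rows of $Y$. Its polynomial coefficients and its Cauchy
transforms therefore form a vector $\vec c\,Y(z)$. At $z=y$ the factor
$x-y$ makes the polynomials vanish and cancels the Cauchy kernel, so that
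\[ \vec c\,Y_+(y)=\begin{bmatrix}\vec 0&\vec w_2(y)\end{bmatrix}. \]
Solving for $\vec c$ gives (\ref{main}). None of the three verifications
above is needed, and all that we use about $Y^{-1}$ is that it exists.

The ingredients are not new. For ordinary orthogonal polynomials, the
orthogonality of $(x-y)K(x,y)$ is the classical property of kernel
polynomials \cite{Chi}. Comparing $Y$ with another function that has the
same jump is the usual way to derive recurrence relations \cite{Dei}, and
the space spanned by the rows of $Y$ has a counterpart in the fundamental
systems used to invert Hankel matrices \cite{HR}. The Cauchy transform of
the kernel that we use appears in \cite[(1.23)]{Del}, where the kernel is
defined through $Y$ from the outset. Our contribution is to derive
(\ref{main}) from this transform. We have not found that argument in the
literature.

Section 2 fixes the setting. Section 3 contains the standard facts about
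$Y$, with proofs, so that no result of \cite{DK} is assumed. The theorem is
proved in section 4 and the Christoffel-Darboux formula in section 5.

\section{Multiple orthogonal polynomials of mixed type}

Let $\vec w_1=(w_{1,1},\ldots,w_{1,p})$ and
$\vec w_2=(w_{2,1},\ldots,w_{2,q})$ be row vectors of weights on
$\mathbb R$. As in \cite{DK}, the multi-indices $\vec n=(n_1,\ldots,n_p)$
and $\vec m=(m_1,\ldots,m_q)$ have positive entries and the same sum $n$.
Throughout, $k$ runs over $1,\ldots,p$ and $l$ over $1,\ldots,q$, integrals
are over $\mathbb R$, and $\vec e_j$ is the $j$th unit vector. Put
\begin{align*}
F_{\vec n}&=\operatorname{span}\{x^jw_{1,k}\mid 0\le j\le n_k-1,\ 1\le k\le p\},\\
G_{\vec m}&=\operatorname{span}\{x^jw_{2,l}\mid 0\le j\le m_l-1,\ 1\le l\le q\}.
\end{align*}
We make the following assumptions.
\begin{enumerate}
\item[(a)] $F_{\vec n}$ and $G_{\vec m}$ are $n$-dimensional subspaces of
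$L^2(\mathbb R)$, and $F_{\vec n}\cap G_{\vec m}^\perp=\{0\}$.
\item[(b)] The functions $x^{n_k+m_l-1}w_{1,k}w_{2,l}$ are integrable.
\end{enumerate}
Assumption (a) is the hypothesis of \cite[Theorem 4.3]{DK}. Assumption (b)
is implicit there, since without it the orthogonality conditions for the
polynomials in $Y$ are not defined.

By (a), the pairing $\int fg\,dx$ of $F_{\vec n}$ with $G_{\vec m}$ has an
invertible matrix. So there are bases $\phi_1,\ldots,\phi_n$ of
$F_{\vec n}$ and $\psi_1,\ldots,\psi_n$ of $G_{\vec m}$ with
$\int\phi_i\psi_j\,dx=\delta_{i,j}$. For the same reason, the functions in
the next definition exist and are unique.

\begin{definition}\label{forms}
We write $Q^{(II,k)}_{\vec n+\vec e_k,\vec m}$ for the function in
$x^{n_k}w_{1,k}+F_{\vec n}$ that is orthogonal to $G_{\vec m}$. We write
$Q^{(I,l)}_{\vec n,\vec m-\vec e_l}$ for the function in $F_{\vec n}$ that
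is orthogonal to $G_{\vec m-\vec e_l}$ and has integral $1$ against
$x^{m_l-1}w_{2,l}$. Interchanging $(\vec w_1,\vec n)$ and
$(\vec w_2,\vec m)$ defines
$\widetilde Q^{(II,l)}_{\vec m+\vec e_l,\vec n}$ and
$\widetilde Q^{(I,k)}_{\vec m,\vec n-\vec e_k}$.
\end{definition}

The polynomials that multiply the weights in these linear forms are the
multiple orthogonal polynomials of mixed type, in the type II and type I
normalizations.

\section{The Riemann-Hilbert problem}

Let $W=\vec w_1^{\,t}\vec w_2$ and
$D(z)=\diag(z^{n_1},\ldots,z^{n_p},z^{-m_1},\ldots,z^{-m_q})$. The problem
posed in \cite{DK} asks for a matrix function $Y$ of size $p+q$ such that
\begin{enumerate}
\item[(1)] $Y$ is analytic on $\mathbb C\setminus\mathbb R$,
\item[(2)] $Y_+=Y_-\begin{bmatrix}I_p&W\\0&I_q\end{bmatrix}$ on
$\mathbb R$, where
$Y_\pm(x)=\lim_{\varepsilon\downarrow0}Y(x\pm i\varepsilon)$,
\item[(3)] $Y(z)=(I_{p+q}+O(1/z))D(z)$ as $z\to\infty$.
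\end{enumerate}
The first $p$ entries of a row of $Y$ have no jump and grow polynomially.
The last $q$ have an additive jump and vanish at infinity. By Liouville's
theorem and the Sokhotski-Plemelj formula, every row thus has the form
\begin{align}\label{row}
R(z)=\begin{bmatrix}\vec A(z)&\ \displaystyle
\frac1{2\pi i}\int\frac{Q(s)\vec w_2(s)}{s-z}\,ds\end{bmatrix},
\qquad Q=\vec A\,\vec w_1^{\,t},
\end{align}
where $\vec A=(A_1,\ldots,A_p)$ consists of polynomials with
$\deg A_k\le n_k$. To avoid smoothness assumptions on the weights, we take
(\ref{row}) as the meaning of (1) and (2), and we read (3) as
$Y(z)D(z)^{-1}\to I_{p+q}$ along the imaginary axis. The solution will be
unique in this wide sense, so a solution in the classical sense coincides
with it.

In the identity
\[ \frac{z^{m}}{s-z}=-\sum_{j=0}^{m-2}s^jz^{m-1-j}+s^{m-1}\frac{z}{s-z}, \]
the last fraction has modulus at most $1$ and tends to $-1$ as $z\to\infty$
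along the imaginary axis. Hence $R(z)D(z)^{-1}$ has a finite limit $\vec c$
if and only if
\begin{align}\label{orth}
\int Q(s)s^jw_{2,l}(s)\,ds=0\qquad
\mbox{for } 0\le j\le m_l-2 \mbox{ and all } l,
\end{align}
and in that case
\begin{align}\label{lead}
c_k=\mbox{coefficient of $z^{n_k}$ in $A_k$},\qquad
c_{p+l}=-\frac1{2\pi i}\int Q(s)s^{m_l-1}w_{2,l}(s)\,ds.
\end{align}
We call a vector (\ref{row}) that satisfies (\ref{orth}) a \textbf{row
solution}. The Riemann-Hilbert problem says that the $j$th row of $Y$ is a
row solution with $\vec c=\vec e_j$.

\begin{lemma}\label{rows}
Under the assumptions of section 2, the Riemann-Hilbert problem, read as
above, has a unique solution $Y$. Every row solution equals $\vec c\,Y$,
with $\vec c$ given by {\rm(\ref{lead})}, and $\det Y\equiv1$.
\end{lemma}

\begin{proof}
For given $\vec c$, (\ref{orth}) and (\ref{lead}) are $n+p$ linear
equations for the $n+p$ coefficients of $\vec A$. If $\vec c=\vec0$, they
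place the real and imaginary parts of $Q$ in
$F_{\vec n}\cap G_{\vec m}^\perp$, so that $\vec A=\vec0$ by (a). Thus each
$\vec c$ belongs to exactly one row solution, which proves the first two
statements.

Writing $\vec A(s)=(\vec A(s)-\vec A(z))+\vec A(z)$ in (\ref{row}), we get
\begin{align}\label{factor}
R(z)=\begin{bmatrix}\vec A(z)&\ \displaystyle
\frac1{2\pi i}\int\frac{\vec A(s)-\vec A(z)}{s-z}W(s)\,ds\end{bmatrix}
\begin{bmatrix}I_p&S(z)\\0&I_q\end{bmatrix},
\end{align}
where $S(z)=\frac1{2\pi i}\int\frac{W(s)}{s-z}\,ds$. The first factor is
polynomial in $z$. The second is the same for all rows and has determinant
$1$. So $\det Y$ is a polynomial, and it tends to $1$ along the imaginary
axis because $\det D=1$.
\end{proof}

By (\ref{orth}), (\ref{lead}) and Definition \ref{forms}, the linear forms
$Q$ that belong to the rows of $Y$ are
\begin{align}\label{rowforms}
Q^{(II,k)}_{\vec n+\vec e_k,\vec m}\ \mbox{ for row } k,\qquad
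-2\pi i\,Q^{(I,l)}_{\vec n,\vec m-\vec e_l}\ \mbox{ for row } p+l.
\end{align}
So $Y$ is exactly the matrix written out in \cite[Theorem 3.1]{DK}.

\section{The kernel}

The kernel is defined from the biorthogonal bases of section 2 by
\begin{align}\label{defK}
K(x,y)=\sum_{j=1}^n\phi_j(x)\psi_j(y).
\end{align}
It has the reproducing property
\begin{align}\label{repr}
\int K(s,y)g(s)\,ds=g(y)\qquad\mbox{for } g\in G_{\vec m},\ y\in\mathbb R,
\end{align}
as one sees by taking $g=\psi_j$. We can now prove the theorem.

\begin{theorem}[Daems and Kuijlaars]\label{thm}
Under the assumptions of section 2, formula {\rm(\ref{main})} holds for all
real $x\ne y$ at which the boundary values $Y_+(x)$ and $Y_+(y)$ exist.
\end{theorem}

\begin{proof}
Fix $y$. Since $K(\cdot,y)\in F_{\vec n}$, we can write
\begin{align}\label{defQ}
Q(s):=2\pi i\,(s-y)K(s,y)=\vec A(s)\,\vec w_1(s)^t,
\qquad \deg A_k\le n_k,\quad \vec A(y)=\vec0.
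\end{align}
For $j\le m_l-2$, the function $(s-y)s^jw_{2,l}(s)$ lies in $G_{\vec m}$
and vanishes at $s=y$. So (\ref{repr}) gives (\ref{orth}), and by Lemma
\ref{rows} there is a vector $\vec c$, independent of $z$, with
\begin{align}\label{key}
\begin{bmatrix}\vec A(z)&\ \displaystyle
\int\frac{s-y}{s-z}\,K(s,y)\vec w_2(s)\,ds\end{bmatrix}=\vec c\,Y(z).
\end{align}
Put $z=y+i\varepsilon$ and let $\varepsilon\downarrow0$. The fraction has
modulus at most $1$ and tends to $1$ for $s\neq y$. The integral therefore
tends to $\int K(s,y)\vec w_2(s)\,ds$, which is $\vec w_2(y)$ by
(\ref{repr}). As $\det Y_+(y)=1$, we obtain
\begin{align}\label{c}
\vec c=\begin{bmatrix}\vec0&\vec w_2(y)\end{bmatrix}Y_+^{-1}(y).
\end{align}
By (\ref{defQ}) and the first $p$ entries of (\ref{key}),
\begin{align}\label{atx}
2\pi i\,(x-y)K(x,y)
=\vec c\,Y_+(x)\begin{bmatrix}\vec w_1(x)&\vec0\end{bmatrix}^t.
\end{align}
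Inserting (\ref{c}) gives (\ref{main}).
\end{proof}

\begin{remark}
The formula remains true where the boundary values fail to exist. By
(\ref{factor}) we have
$Y=P\left[\begin{smallmatrix}I_p&S\\0&I_q\end{smallmatrix}\right]$ with a
polynomial matrix $P$ of determinant $1$. Only the first $p$ columns of $Y$
and the last $q$ rows of $Y^{-1}$ enter (\ref{main}). They agree with those
of $P$ and $P^{-1}$, and so are defined everywhere. Cancelling the
triangular factor in (\ref{key}) and putting $z=y$ gives
$[\,\vec0\ \ \vec w_2(y)\,]=\vec c\,P(y)$. With this reading, (\ref{atx})
and (\ref{main}) hold for all real $x\ne y$.
\end{remark}

\begin{remark}
The argument does not depend on $W$ having rank one. Let $W$ be any real
$p\times q$ matrix weight with finite moments. Suppose that the pairing
$\int\vec a\,W\vec b^{\,t}ds$ of polynomial row vectors with $\deg a_k<n_k$
and $\deg b_l<m_l$ has biorthogonal bases $\vec a^{(j)}$, $\vec b^{(j)}$,
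and put $\mathbf K(x,y)=\sum_j\vec b^{(j)}(y)^t\vec a^{(j)}(x)$. Replace
$Q\vec w_2$ by $\vec AW$ in section 3, and take for $\vec A(s)$ the rows of
$2\pi i(s-y)\mathbf K(s,y)$. The same proof gives the matrix formula of
\cite{Del},
\[ 2\pi i\,(x-y)\mathbf K(x,y)=\begin{bmatrix}0&I_q\end{bmatrix}
Y^{-1}(y)Y(x)\begin{bmatrix}I_p&0\end{bmatrix}^t,
\qquad x,y\in\mathbb C\setminus\mathbb R. \]
\end{remark}

\section{The Christoffel-Darboux formula}

In section 4 we found $\vec c$ by evaluating (\ref{key}) at $y$. Evaluating
at infinity instead yields \cite[Corollary 5.1]{DK}.

\begin{corollary}
Under the assumptions of section 2, for all real $x$ and $y$,
\begin{align}\label{CD}
(x-y)K(x,y)={}&\sum_{k=1}^p
Q^{(II,k)}_{\vec n+\vec e_k,\vec m}(x)\,
\widetilde Q^{(I,k)}_{\vec m,\vec n-\vec e_k}(y)\nonumber\\
&-\sum_{l=1}^q
Q^{(I,l)}_{\vec n,\vec m-\vec e_l}(x)\,
\widetilde Q^{(II,l)}_{\vec m+\vec e_l,\vec n}(y).
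\end{align}
\end{corollary}

\begin{proof}
Identity (\ref{key}) holds for every real $y$, and we compute
$\vec c=\vec c(y)$ from (\ref{lead}). For $f\in F_{\vec n}$, let
$\lambda_k(f)$ be the coefficient of $x^{n_k-1}w_{1,k}$ in $f$. Then
\[ c_k(y)=2\pi i\sum_{j=1}^n\lambda_k(\phi_j)\psi_j(y). \]
The sum lies in $G_{\vec m}$, and by biorthogonality its integral against
$f\in F_{\vec n}$ is $\lambda_k(f)$. Hence
$c_k=2\pi i\,\widetilde Q^{(I,k)}_{\vec m,\vec n-\vec e_k}$. Next, by
(\ref{repr}),
\begin{align*}
c_{p+l}(y)&=\int(y-s)K(s,y)s^{m_l-1}w_{2,l}(s)\,ds\\
&=y^{m_l}w_{2,l}(y)-\sum_{j=1}^n\psi_j(y)\int\phi_j(s)s^{m_l}w_{2,l}(s)\,ds.
\end{align*}
This function lies in $y^{m_l}w_{2,l}+G_{\vec m}$ and is orthogonal to
every $\phi_j$. Hence
$c_{p+l}=\widetilde Q^{(II,l)}_{\vec m+\vec e_l,\vec n}$. By (\ref{key}),
the linear form (\ref{defQ}) is the combination of the forms
(\ref{rowforms}) with these coefficients. Dividing by $2\pi i$ gives
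(\ref{CD}).
\end{proof}

\begin{remark}
Comparison with (\ref{c}) shows that the entries of
$[\,\vec0\ \ \vec w_2(y)\,]Y_+^{-1}(y)$ are
$2\pi i\,\widetilde Q^{(I,k)}_{\vec m,\vec n-\vec e_k}(y)$ and
$\widetilde Q^{(II,l)}_{\vec m+\vec e_l,\vec n}(y)$. In \cite{DK} this
duality comes from the Riemann-Hilbert problem for the inverse and is used
to prove (\ref{main}). Here it is a consequence.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AFM} C. \'Alvarez-Fern\'andez, U. Fidalgo Prieto and M. Ma\~nas,
Multiple orthogonal polynomials of mixed type: Gauss-Borel factorization
and the multi-component 2D Toda hierarchy,
Adv. Math. 227 (2011), 1451--1525.

\bibitem{BK} P.M. Bleher and A.B.J. Kuijlaars,
Random matrices with external source and multiple orthogonal polynomials,
Int. Math. Res. Not. 2004, 109--129.

\bibitem{Chi} T.S. Chihara,
An Introduction to Orthogonal Polynomials,
Gordon and Breach, New York, 1978.

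\bibitem{DK0} E. Daems and A.B.J. Kuijlaars,
A Christoffel-Darboux formula for multiple orthogonal polynomials,
J. Approx. Theory 130 (2004); arXiv:math/0402031.

\bibitem{DK} E. Daems and A.B.J. Kuijlaars,
Multiple orthogonal polynomials of mixed type and non-intersecting Brownian
motions, J. Approx. Theory 146 (2007), 91--114; arXiv:math/0511470.

\bibitem{Dei} P. Deift,
Orthogonal Polynomials and Random Matrices: a Riemann-Hilbert Approach,
Courant Lecture Notes 3, Amer. Math. Soc., 1999.

\bibitem{Del} S. Delvaux,
Average characteristic polynomials for multiple orthogonal polynomial
ensembles, J. Approx. Theory 162 (2010); arXiv:0907.0156.

\bibitem{DuK} M. Duits and A.B.J. Kuijlaars,
The two periodic Aztec diamond and matrix valued orthogonal polynomials,
J. Eur. Math. Soc. 23 (2021); arXiv:1712.05636.

\bibitem{FIK} A.S. Fokas, A.R. Its and A.V. Kitaev,
The isomonodromy approach to matrix models in 2D quantum gravity,
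Comm. Math. Phys. 147 (1992), 395--430.

\bibitem{HR} G. Heinig and K. Rost,
Algebraic Methods for Toeplitz-like Matrices and Operators,
Birkh\"auser, Basel, 1984.

\bibitem{Sim} B. Simon,
The Christoffel-Darboux kernel,
Proc. Sympos. Pure Math. 79 (2008); arXiv:0806.1528.

\bibitem{VA} W. Van Assche,
Nearest neighbor recurrence relations for multiple orthogonal polynomials,
J. Approx. Theory 163 (2011); arXiv:1104.3778.

\bibitem{VAGK} W. Van Assche, J.S. Geronimo and A.B.J. Kuijlaars,
Riemann-Hilbert problems for multiple orthogonal polynomials,
in: Special Functions 2000 (J. Bustoz et al., eds.),
Kluwer, Dordrecht, 2001, 23--59.

\end{thebibliography}

\end{document}
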